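# Exact Linear-Size Reformulation of Multi-Level Optimization for Sequentially Cleared Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Mixed-Integer Multi-Level problems with Sequential Followers (MIMLSF), in which a binary leader anticipates the dispatch and prices of $n$ linear markets that clear one after another. Xia, Savelli and Morstyn approximate this problem by a weighted single-level problem and state that it converges as a scaling factor tends to one. We show that convergence can fail, even when all dispatches and prices are unique, and we replace the approximation by an exact mixed-integer linear reformulation of linear size. Beyond the leader's variables, it needs one binary for each complementarity pair whose active side depends on how ties are broken. This number is optimal in the worst case. It is zero for generic costs, and it is zero precisely when the markets' outcome set is convex for every leader decision. Every feasible point of the reformulation is a true market outcome, whatever constants are used. We also give variants for unknown tie patterns, for unique nominations, and without any weights.

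**Keywords:** OR in energy, Multi-level problems, Sequential markets, Exact reformulation, Strict complementarity.

## 1. Introduction

Electricity, gas, heat and carbon markets are commonly cleared in a fixed order, and each takes the quantities settled before it as given. Unit commitment is decided earlier still, although the viability of a committed plant depends on prices that appear later. An operator who wants to anticipate those prices faces a hierarchy with one binary leader and a sequence of followers, none of which looks ahead.

With one linear follower, strong duality gives an exact single-level problem whose only integer variables are the leader's (Zare et al., 2019; Byeon and Van Hentenryck, 2022). With several followers, the strong duality condition multiplies the prices of one market by the dispatch of another, and both are continuous. The classical remedy is the Karush–Kuhn–Tucker (KKT) reformulation, which spends a binary variable on every complementarity pair (Fortuny-Amat and McCarl, 1981). Its constants can be chosen with polynomial encoding length (Buchheim, 2023). However, fixing the leader's decision no longer leaves a linear program, as Benders decomposition requires.

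To avoid these binaries, Byeon and Van Hentenryck (2020) and Mitridati et al. (2019) merge two followers through a weighted sum of their objectives. Xia et al. (2025, Theorem 2.1) extend this to any number of followers, and theirs is the closest result to ours. All three guarantees are asymptotic. Finite weights are known to reproduce a lexicographic *dispatch* (Sherali and Soyster, 1983), even uniformly in the right-hand side (Sugishita and Carvalho, 2025, Lemma 6). This recovers neither the followers' *prices* nor the leader's choice among tied dispatches. When outcomes are unique, one could also encode a linear programming algorithm as a Boolean circuit with linear constraints (cf. Valiant, 1982). Such a formulation is as large as the algorithm's running time.

This paper makes three contributions, which Table 1 compares with earlier formulations.

1. *An exact reformulation of linear size.* It uses additional binaries only for the *switching pairs* defined in Section 3. Even without additional binaries, it contains every limit point of the weighted approximation within a prescribed bound (Theorem 3.1).
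2. *Optimality of the number of binaries.* Additional integer variables can be avoided if and only if there are no switching pairs, and $k$ switching pairs can require $k$ of them (Theorem 3.2).
3. *Three variants.* The first needs only the number of switching pairs. The second has a weight ratio independent of $n$ when nominations are unique. The third contains no weights or large constants (Theorems 4.1–4.3).

**Table 1.** Single-level formulations. Here $L$ is the input size, $m$ the number of leader binaries, $N$ the number of complementarity pairs, and $J$ a set containing the switching pairs.

| Formulation | Size | Binaries | Guarantee |
|---|---|---|---|
| KKT | $O(L)$ | $m+N$ | Exact |
| Xia et al. (2025) | $O(L)$ | $m$ | Asymptotic, and can fail |
| This paper, no switching pairs | $O(L)$ | $m$ | Exact |
| This paper, general | $O(L)$ | $m+\lvert J\rvert$ | Exact |

Section 2 states the model and examines the approximation. Section 3 presents the exact reformulation, Section 4 its variants, and Section 5 concludes. The proofs are in the appendices.

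## 2. The MIMLSF Problem and Its Weighted-Sum Approximation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. The *size* of a formulation is its number of variables, constraints and nonzero coefficients.

The leader chooses $z$ from a set $\mathcal Z\subseteq\{0,1\}^m$ described by linear constraints. Follower $i\in[n]$ then solves

$$
\min_{x_i\ge0}\ c_i^Tx_i\quad\text{s.t.}\quad A_ix_i+\sum_{l<i}B_{il}x_l+D_iz\ge b_i\quad[y_i\ge0],\tag{1}
$$

where $y_i$ is its price vector and the terms $B_{il}x_l$ are the *nominations* it receives. The model of Xia et al. (2025) is the case $B_{il}=0$ for $l<i-1$.

We stack the data so that $A$ is block diagonal and $B$ is strictly block lower triangular, and we put $h=b-Dz$. The primal and dual slack vectors are

$$
\sigma(p,x)=(p,\ Ap+Bx-h),\qquad \sigma(x)=\sigma(x,x),\qquad \rho(y)=(c-A^Ty,\ y).
$$

Thus $\sigma(p,x)$ is the slack of a response $p$ to the nominations made by $x$. These vectors lie in $\mathbb R^N$. Each index $j\in[N]$ is called a *pair* and belongs to one follower. Expanding the product gives

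$$
\sigma(p,x)^T\rho(y)=c^Tp-y^T(h-Bx).\tag{2}
$$

Let $P(z)=\{x:\sigma(x)\ge0\}$ and $Y=\{y:\rho(y)\ge0\}$. By complementary slackness, every $(x_i,y_i)$ is primal–dual optimal for (1) exactly when $(x,y)$ belongs to the set of *outcomes*

$$
S(z)=\{(x,y)\in P(z)\times Y:\ \sigma(x)^T\rho(y)=0\}.
$$

Let the polyhedron $\mathcal U$ collect all upper-level constraints on commitments, dispatches and prices. The problem, whose size we denote by $L$, is

$$
\textbf{MIMLSF:}\quad\min\ c_z^Tz+c_x^Tx\quad\text{s.t.}\quad z\in\mathcal Z,\quad (z,x,y)\in\mathcal U,\quad (x,y)\in S(z).\tag{3}
$$

As in Xia et al. (2025), the minimum is also taken over $x$ and $y$, so ties are resolved in the leader's favor.

For positive weights $\omega=(\omega_1,\dots,\omega_n)$, let $c^\omega=(\omega_1c_1,\dots,\omega_nc_n)$ and $\rho^\omega(\lambda)=(c^\omega-(A+B)^T\lambda,\ \lambda)$. Then

$$
\sigma(x)^T\rho^\omega(\lambda)=(c^\omega)^Tx-h^T\lambda.\tag{4}
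$$

The single-level problem (SLP) of Xia et al. uses the weights $\gamma_i=\gamma(1-\gamma)^{i-1}$ for $i<n$ and $\gamma_n=(1-\gamma)^{n-1}$. It replaces the condition $(x,y)\in S(z)$ by

$$
\textbf{SLP:}\quad\sigma(x)\ge0,\quad\rho^\gamma(\lambda)\ge0,\quad(c^\gamma)^Tx\le h^T\lambda,\quad y_i=\lambda_i/\gamma_i\ \ \forall i\in[n].\tag{5}
$$

Their Theorem 2.1 states that its optimal solutions converge to those of (3) as $\gamma\to1$. The following instances satisfy their boundedness and Slater assumptions, but not this conclusion.

**Example 1 (biased prices).** Follower 1 solves $\min\{x_1:x_1\ge1\}$ and follower 2 solves $\min\{x_2:x_2\ge x_1\}$. The unique outcome is $x=y=(1,1)$. The leader minimizes $-z$ subject to the bid-validity constraint $y_1\le2-z$, so $z=1$ is optimal.

Constraints (5) force $x=(1,1)$, $\lambda_2=\gamma_2$ and $\lambda_1=\gamma_1+\gamma_2$. The reported price is $y_1=1+\gamma_2/\gamma_1>1$. Hence the SLP rejects $z=1$ for every $\gamma$ and returns $z=0$ for every $\gamma\ge1/2$.

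**Example 2 (lost ties).** Replace follower 1 by $\min\{0:1\le x_1\le2\}$, and let the leader minimize $-x_1$ without constraints. The optimum has $x_1=2$, whereas (5) forces $x_1=1$ for every $\gamma$.

## 3. Exact Single-Level Reformulation of the MIMLSF Problem

This section removes both defects. We first identify the pairs that call for a discrete choice.

**Definition 1.** A pair $j$ is *switching* at $z$ if $\sigma_j(x)>0$ for some $(x,y)\in S(z)$ and $\rho_j(y')>0$ for some $(x',y')\in S(z)$. The set of these pairs is $\mathrm{Sw}(z)$.

Both outcomes in this definition belong to the *same* $z$. A pipeline that is congested under one commitment and slack under another is not switching for that reason.

**Assumption 1.** For each $z\in\mathcal Z$: (a) every follower has an optimal solution whenever its predecessors have acted optimally; (b) the dispatches $x$ that occur in $S(z)$ form a bounded set.

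**Assumption 2.** The data $A,B,D,b,c$ are integral, and the upper-level data are rational.

Assumption 1 requires neither uniqueness nor strict feasibility. Rational follower data satisfy Assumption 2 after multiplication by a common denominator.

Let $\Delta\ge1$ bound the absolute subdeterminants of $\begin{pmatrix}A+B&0\\B&A\end{pmatrix}$. Let $C=\max\{1,\|c\|_1\}$, and let $\beta\ge1$ bound the sum of the absolute entries of $B$. We use constants satisfying

$$
R\ge2\Delta C,\qquad W\ge\Delta(2C+\beta R),\qquad M\ge N\Delta R,\tag{6}
$$

and the weights $\omega_i=W^{n-i+1}$. Let $S_R(z)$ be the set of outcomes for which all entries of $\sigma(x)$ and $\rho(y)$ are at most $R$.

For $J\subseteq[N]$, the exact single-level problem **ESLP**$(J)$ replaces $(x,y)\in S(z)$ in (3) by

$$
\begin{aligned}
&\sigma(\hat x)\ge0,\qquad (c^\omega)^T\hat x\le h^T\lambda,\qquad\lambda\le W^{n+1}\mathbf 1,&&\text{(7a)}\\
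&0\le\rho(\hat y)\le\rho^\omega(\lambda),&&\text{(7b)}\\
&\sigma(p,\hat x)\ge0,\qquad c^Tp\le c^T\hat x,&&\text{(7c)}\\
&0\le\sigma_j(x)\le M\sigma_j(p,\hat x),\quad 0\le\rho_j(y)\le M\rho_j(\hat y),\quad\forall j\notin J,&&\text{(7d)}\\
&0\le\sigma_j(x)\le M\delta_j,\quad 0\le\rho_j(y)\le M(1-\delta_j),\quad\delta_j\in\{0,1\},\quad\forall j\in J.&&\text{(7e)}
\end{aligned}
$$

The only products are the terms $z_k(D^T\lambda)_k$ in (7a). Since $z$ is binary and $\lambda$ is bounded, their McCormick linearization is exact.

Constraint (7a) is the weighted system of (5), but its solution now serves only as a reference, and $\lambda$ is never read as a price. Constraint (7b) selects true prices $\hat y$ whose slacks are supported within those of $\lambda$. Constraint (7c) clears each market again at the reference nominations, which restores the ties that the weights have broken. Constraint (7d) passes the resulting complementarity pattern to the outcome $(x,y)$ that the leader sees.

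Let $Q_J(z)$ be the set of $(x,y)$ for which (7) can be satisfied.

**Theorem 3.1.** *ESLP$(J)$ is a mixed-integer linear program of size $O(L)$ with $m+|J|$ binary variables.*

1. *For all $W,M>0$ and all $J$ and $z$, we have $Q_J(z)\subseteq S(z)$.*
2. *Under Assumptions 1 and 2 and condition (6), if $z\in\mathcal Z$ and $\mathrm{Sw}(z)\subseteq J$, then $S_R(z)\subseteq Q_J(z)$.*
3. *Under Assumptions 1 and 2, constants satisfying (6) can be computed in polynomial time so that the following holds. If $\mathrm{Sw}(z^*)\subseteq J$ for at least one optimal decision $z^*$ of (3), then ESLP$(J)$ and (3) have the same optimal value, and every optimal solution of ESLP$(J)$ is optimal for (3).*
4. *Under Assumption 2 and condition (6), let $(z,x,y)$ be a limit point of solutions of (5) as $\gamma\to1$, with $\sigma(x),\rho(y)\le R\mathbf 1$. Then $(x,y)\in Q_\emptyset(z)$, whether or not there are switching pairs.*

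*Proof.* See Appendix B. ∎

By parts 1 and 4, on every instance for which the SLP does converge to an optimal solution, ESLP$(\emptyset)$ is exact for finite constants. It also solves Examples 1 and 2, which have no switching pairs. Constants that are too small may lose optimality, but they never produce a false price or dispatch. For fixed $z$, ESLP$(\emptyset)$ is a linear program, so Benders decomposition remains available.

The next result shows that the number of binaries cannot be lowered in general. A *mixed-integer convex formulation* of a set expresses it as a projection of the points of a convex set at which certain coordinates are integral. No limit is placed on its size.

**Theorem 3.2.**

1. *$S(z)$ is convex if and only if $\mathrm{Sw}(z)=\emptyset$. Hence, if some $z\in\mathcal Z$ has a switching pair, the set $\{(z,x,y):z\in\mathcal Z,\ (x,y)\in S(z)\}$ has no mixed-integer convex formulation whose only integer variables are $z$.*
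2. *$\mathrm{Sw}(z)=\emptyset$ if $Bx$ or $B^Ty$ is constant on $S(z)$. For fixed integral $A$, this holds for all $B,D,b,z$ whenever $c$ avoids a finite union of hyperplanes.*
3. *For every $k$, there is an instance with two followers and exactly $k$ switching pairs that satisfies Assumptions 1 and 2 and for which every mixed-integer convex formulation of the outcome set needs at least $k$ integer variables.*

*Proof.* See Appendix C. ∎

Ties remain an obstacle even if only the optimal value is wanted. Bilevel linear programming with one upper-level variable is NP-hard (Sugishita and Carvalho, 2025, Theorem 1), and it is an instance of (3) with $m=0$ and an indifferent first follower.

## 4. Variants of the Exact Reformulation

We now adapt ESLP to the three situations listed in Table 2.

**Table 2.** The three variants.

| Case | Setting | Additional binaries | Size |
|---|---|---|---|
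| I | At most $k$ switching pairs per $z$, locations unknown | $k\lceil\log_2(2N+1)\rceil$ | $O(L+kN\log N)$ |
| II | Unique nominations | $0$ | $O(L)$ |
| III | Real data, no weights or bounds | $\lvert J\rvert$ | $O(nL)$ |

### 4.1. Unknown Switching Pairs for Case I

The switching pairs may be hard to locate and may change with $z$. The formulation can then select them itself through a logarithmic encoding (Vielma and Nemhauser, 2011). Let $\ell=\lceil\log_2(2N+1)\rceil$, and fix distinct nonzero codes $e_1,\dots,e_{2N}\in\{0,1\}^\ell$. Replace (7d)–(7e) by

$$
\begin{aligned}
&f=\sum_{r\in[k]}f^r,\quad f^r\in\mathbb R^{2N}_+,\quad\mathbf 1^Tf^r\le1,\quad\sum_{u\in[2N]}f^r_ue_u=\delta^r\in\{0,1\}^\ell,&&\forall r\in[k],\\
&0\le\sigma_j(x)\le M\min\{\sigma_j(p,\hat x)+f_j,\ 1-f_{N+j}\},&&\forall j\in[N],\\
&0\le\rho_j(y)\le M\min\{\rho_j(\hat y)+f_{N+j},\ 1-f_j\},&&\forall j\in[N].
\end{aligned}\tag{8}
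$$

**Theorem 4.1.** *Every solution of (7a)–(7c) and (8) has $(x,y)\in S(z)$. Under Assumptions 1 and 2 and condition (6), if $z\in\mathcal Z$ and $|\mathrm{Sw}(z)|\le k$, then every point of $S_R(z)$ extends to a solution.*

*Proof.* See Appendix D. ∎

### 4.2. Unique Nominations for Case II

An outcome has *unique nominations* if, for each $i$, all optimal responses $x_i'$ to $x_1,\dots,x_{i-1}$ satisfy $B_{li}x_i'=B_{li}x_i$ for all $l>i$. Prices need not be unique. The reference can then serve as the outcome, and (7) reduces to

$$
\sigma(x)\ge0,\qquad(c^\omega)^Tx\le h^T\lambda,\qquad\lambda\le W^{n+1}\mathbf 1,\qquad0\le\rho(y)\le\rho^\omega(\lambda).\tag{9}
$$

Apart from the choice of weights and the explicit bound, (9) differs from (5) only in that inequalities replace the equations $y_i=\lambda_i/\gamma_i$.

Let $\Delta_0,C_0,\beta_0\ge1$ bound, for every $i$, the absolute subdeterminants of $A_i$, the norm $\|c_i\|_1$, and the sum of the absolute entries of the blocks $B_{li}$ with $l>i$, respectively.

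**Theorem 4.2.** *Every solution of (9) has $(x,y)\in S(z)$. Under Assumption 2, if $W\ge4\Delta_0^2\beta_0C_0$, then every outcome with unique nominations and $\|y\|_\infty\le W$ extends to a solution of (9).*

*Proof.* See Appendix E. ∎

For a chain of markets, this threshold depends only on individual markets and their links, and not on $n$, $m$, $b$ or $D$. In Example 1, $W=4$ gives $\omega=(16,4)$ and $\lambda=(20,4)$. Rescaling would report the price $20/16$, whereas (9) gives the true price $y_1=1$.

### 4.3. A Weight-Free Reformulation for Case III

Fixed weights must in general grow exponentially with $n$. To see this, let $a>1$, let follower 1 solve $\min\{x_1:x_1\ge z_1\}$, and let follower $i\ge2$ solve $\min\{x_i\ge0:x_i+ax_{i-1}\ge(1+a)z_i\}$. If exactly the first $i+1$ entries of $z$ equal one, the dispatch is $x=z$. For it to minimize $(c^\omega)^Tx$ over $P(z)$, complementary slackness requires $\lambda_{i+1}=\omega_{i+1}$ and $\omega_i=\lambda_i+a\lambda_{i+1}\ge a\omega_{i+1}$.

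We therefore replace the weights by scale *variables*. Scaling to identify active constraints goes back at least to Freund et al. (1985). The backward rescaling in our proof follows an idea used for exact conic duals (Pataki, 2013; Hu, 2026).

Write $\sigma(p,x;t)=(p,\ Ap+Bx-th)$, and let $c^{(i)}$ be $c$ with all blocks except the $i$th set to zero. For $i\in[n]$, introduce full-length vectors $x^i,\lambda^i$ and a scalar $t_i\ge1$, and abbreviate $\sigma^i=\sigma(x^i,x^i;t_i)$. With $\pi^0=0$ and one more scalar $s\ge1$, impose

$$
\begin{aligned}
&\sigma^1\ge\sigma^2\ge\dots\ge\sigma^n\ge0,&&\text{(10a)}\\
&\pi^i=\pi^{i-1}+\big(t_ic^{(i)}-(A+B)^T\lambda^i,\ \lambda^i\big)\ge0,\quad(c^{(i)})^Tx^i\le h^T\lambda^i,\quad\forall i\in[n],&&\text{(10b)}\\
&\hat\rho=(sc-A^T\hat y,\ \hat y),\qquad0\le\hat\rho\le\pi^n,&&\text{(10c)}\\
&\hat\sigma=\sigma(p,x^n;t_n)\ge0,\qquad c^Tp\le c^Tx^n,&&\text{(10d)}\\
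&\sigma(x)\ge0,\quad\rho(y)\ge0,\qquad\sigma_j(x)\le\hat\sigma_j,\quad\rho_j(y)\le\hat\rho_j,\quad\forall j\notin J,&&\text{(10e)}\\
&\sigma_j(x)=0\ \text{ or }\ \rho_j(y)=0,\quad\forall j\in J.&&\text{(10f)}
\end{aligned}
$$

The disjunctions (10f) and the products with the binary vector $z$ are written as indicator constraints. The system has size $O(nL)$, and its coefficients are, up to sign, input entries and ones. For $J=\emptyset$ and fixed $z$, it is linear.

**Theorem 4.3.** *For arbitrary real data, every solution of (10) has $(x,y)\in S(z)$. Under Assumption 1, if $z\in\mathcal Z$ and $\mathrm{Sw}(z)\subseteq J$, then the projection of (10) onto $(x,y)$ equals $S(z)$.*

*Proof.* See Appendix F. ∎

## 5. Conclusion

The weighted-sum approximation of sequential markets distorts prices and discards ties, and either effect can change the optimal decision for every value of the scaling factor. Using the weighted problem only to find a complementarity pattern removes both effects at the same order of size. The resulting formulation needs additional binaries only for switching pairs, and no formulation can do with fewer in the worst case.

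The results concern linear followers and linear upper-level constraints, so a second-order cone gas model would first need a polyhedral approximation. The constants in (6) are worst-case bounds, the scale variables in (10) may be large, and we report no computational experiments. Natural next steps are to test (9) on unit commitment data and to determine whether the logarithmic factor in Theorem 4.1 can be removed at polynomial size.

## Appendix A. Polyhedral Facts

**Fact 1** (Goldman and Tucker, 1956). A solvable linear program, possibly with equality constraints, has optimal primal and dual solutions in which every inequality has a positive slack or a positive multiplier.

**Fact 2** (Cramer's rule; see Cook et al., 1986). Let $T$ be an integral matrix with absolute subdeterminants at most $\Delta\ge1$, and let $Q=\{v\ge0:Tv\ge a\}$.

- (a) Every vertex $v$ of $Q$ satisfies $\|v\|_\infty\le\Delta\|a\|_1$. If $a$ is integral, the entries of $v$ have a common denominator of at most $\Delta$.
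- (b) The cone of feasible directions at any point of $Q$, and the recession cone of any face, are generated by integral vectors $d$ with $\|d\|_\infty\le\Delta$. We call these vectors *generators*.

We use the following consequence.

- (c) Let $a$ be integral. If a slack of $Q$, meaning an entry of $(v,Tv-a)$, is not identically zero on a face, then it is at least $1/\Delta$ at a point of that face with $\|v\|_\infty\le\Delta(\|a\|_1+1)$.

Indeed, if the slack is positive at a vertex of the face, (a) applies. Otherwise it increases, by at least one, along some generator of the recession cone, and we add that generator to a vertex.

Throughout the appendices $z$ is fixed and $P=P(z)$. Put

$$
F_0=P,\qquad F_i=\arg\min\{c_i^Tx_i:x\in F_{i-1}\},\qquad F=F_n.
$$

These sets are faces of $P$, and $F$ consists of the lexicographic minimizers of $(c_1^Tx_1,\dots,c_n^Tx_n)$. The set

$$
Y_F=\{y\in Y:\ \sigma(x)^T\rho(y)=0\ \ \forall x\in F\}
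$$

is a face of $Y$.

## Appendix B. Proof of Theorem 3.1

The size and the number of binaries can be read from (7).

**Part 1.** By (7a), (7b) and (4),

$$
0\le\sigma(\hat x)^T\rho(\hat y)\le\sigma(\hat x)^T\rho^\omega(\lambda)\le0.
$$

By (2) and (7c),

$$
0\le\sigma(p,\hat x)^T\rho(\hat y)=c^Tp-c^T\hat x+\sigma(\hat x)^T\rho(\hat y)\le0.\tag{11}
$$

Hence $\sigma_j(p,\hat x)\rho_j(\hat y)=0$ for every $j$. Now (7d) and (7e) give $\sigma_j(x)\rho_j(y)=0$ for every $j$, so $(x,y)\in S(z)$.

The remaining parts use four lemmas.

**Lemma B.1.** *Under Assumption 1, $F\ne\emptyset$, and every follower acts optimally at every $x\in F$.*

*Proof.* We show by induction that $F_i\neq\emptyset$ and that the first $i$ followers act optimally on $F_i$. Assumption 1(a) gives $F_0\ne\emptyset$.

Take $x\in F_{i-1}$. Keep $x_1,\dots,x_{i-1}$ and let followers $i,\dots,n$ respond optimally in turn. This gives the dispatch $x'$ of an outcome. It lies in $F_{i-1}$ because its first $i-1$ costs are unchanged. Moreover $c_i^Tx_i'\le c_i^Tx_i$, strictly unless $x_i$ is an optimal response.

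By Assumption 1(b), the linear program defining $F_i$ is therefore bounded, so it has a solution. The strict inequality shows that follower $i$ acts optimally at each solution. ∎

Call $(\hat x,p,\hat y)$ a *strict reference* if

$$
(\hat x,\hat y)\in S(z),\qquad\sigma(p,\hat x)\ge0,\qquad c^Tp=c^T\hat x,\qquad\sigma(p,\hat x)+\rho(\hat y)>0.
$$

**Lemma B.2.** *Under Assumption 1, let $(\hat x,p,\hat y)$ be a strict reference, $(x,y)\in S(z)$ and $j\notin\mathrm{Sw}(z)$. If $\sigma_j(x)>0$, then $\rho_j(\hat y)=0<\sigma_j(p,\hat x)$. If $\rho_j(y)>0$, then $\sigma_j(p,\hat x)=0<\rho_j(\hat y)$.*

*Proof.* The first claim holds because $(\hat x,\hat y)$ is an outcome and $j$ is not switching.

For the second, each $p_l$ is a feasible response to $\hat x_1,\dots,\hat x_{l-1}$, so $c_l^Tp_l\ge c_l^T\hat x_l$. Since $c^Tp=c^T\hat x$, each $p_l$ is an optimal response. Let $j$ belong to follower $i$. By Assumption 1(a), the history $(\hat x_1,\dots,\hat x_{i-1},p_i)$ extends to an outcome $(x',y')$, and $\sigma_j(x')=\sigma_j(p,\hat x)$. If $\rho_j(y)>0$, this slack must vanish because $j$ is not switching. ∎

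**Lemma B.3.** *Under Assumption 1, every $\hat x\in F$ extends to a strict reference. If Assumption 2 also holds, there is a strict reference with $\hat x\in F$, $\hat y\in Y_F$, $\|\hat y\|_\infty\le2\Delta C$ and*

$$
\sigma_j(p,\hat x)+\rho_j(\hat y)\ge\frac1{N\Delta},\qquad\forall j\in[N].\tag{12}
$$

*Proof.* By Lemma B.1, any $\hat x\in F$ solves the linear program $\min_p\{c^Tp:\sigma(p,\hat x)\ge0\}$. Fact 1 gives a strictly complementary optimal pair $(p,\hat y)$ for this program. Since $\hat y$ is also complementary to the optimal solution $\hat x$, we obtain a strict reference.

If $\hat x$ lies in the relative interior of $F$, the support of $\sigma(\hat x)$ contains that of $\sigma(x)$ for every $x\in F$. In that case $\hat y\in Y_F$.

Now consider the polyhedron $\{(\hat x,p):\sigma(\hat x)\ge0,\ \sigma(p,\hat x)\ge0\}$, whose matrix is the one defining $\Delta$. The condition $\hat x\in F$ selects a face, on which $c^Tp\ge c^T\hat x$ is valid. Let $G$ be the subface on which equality holds.

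The strict reference at a relative interior point shows that $G$ and $Y_F$ are nonempty. It also shows that, for each $j$, either $\sigma_j(p,\hat x)$ is not identically zero on $G$ or $\rho_j$ is not identically zero on $Y_F$.

For each $j$, choose a point of $G$ and a point of $Y_F$ by Fact 2(c), taking any vertex where the $j$th slack vanishes identically. Average the $N$ points of $G$, and average the $N$ points of $Y_F$. The two averages form a strict reference satisfying (12), and $\|\hat y\|_\infty\le\Delta(\|c\|_1+1)\le2\Delta C$. ∎

The next proof adapts the generator argument of Sugishita and Carvalho (2025) so that it also controls prices.

**Lemma B.4.** *Under Assumption 2 and condition (6), let $\hat x\in F$ and $\hat y\in Y_F$ with $\|\hat y\|_\infty\le R$. Then some $\lambda$ satisfies (7a) and (7b).*

*Proof.* Put $q=c^\omega-c-B^T\hat y$. We claim that $\hat x$ minimizes $q^Tx$ over $P$. Let $d$ be a generator of the feasible directions at $\hat x$.

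Suppose first that $c_i^Td_i=0$ for all $i$. Then $\hat x+\varepsilon d\in F$ for small $\varepsilon>0$. By (2), the function $x\mapsto\sigma(x)^T\rho(\hat y)$ is affine with gradient $c+B^T\hat y$, and it vanishes on $F$. Hence $q^Td=0$.

Otherwise, let $i$ be the first index with $c_i^Td_i\ne0$. Lexicographic minimality and integrality give $c_i^Td_i\ge1$. Since $\omega_l\le\omega_i/W$ for $l>i$, and $1\le\omega_i/W$,

$$
q^Td\ \ge\ \omega_i-\frac{\omega_i}{W}C\Delta-(C+\beta R)\Delta\ \ge\ \frac{\omega_i}{W}\big(W-\Delta(2C+\beta R)\big)\ \ge\ 0.
$$

This proves the claim.

By duality, the polyhedron $\{\mu\ge0:(A+B)^T\mu\le q\}$ has a vertex $\mu$ with $h^T\mu=q^T\hat x$. For $\lambda=\hat y+\mu$,

$$
\rho^\omega(\lambda)=\rho(\hat y)+\big(q-(A+B)^T\mu,\ \mu\big).
$$

Both terms are nonnegative and orthogonal to $\sigma(\hat x)$. This gives (7b) and, by (4), $(c^\omega)^T\hat x=h^T\lambda$. Finally, Fact 2(a) and $R\le W\le\omega_1$ give

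$$
\|\lambda\|_\infty\le R+\Delta(\omega_1C+\beta R)\le\omega_1\Delta(2C+\beta R)\le W^{n+1}.\qquad∎
$$

**Part 2.** Let $(x,y)\in S_R(z)$. Take the strict reference satisfying (12) from Lemma B.3, and take $\lambda$ from Lemma B.4. Then (7a)–(7c) hold.

Let $j\notin J$. If $\sigma_j(x)>0$, Lemma B.2 and (12) give

$$
M\sigma_j(p,\hat x)\ge\frac{M}{N\Delta}\ge R\ge\sigma_j(x).
$$

The same argument applies when $\rho_j(y)>0$, so (7d) holds. For $j\in J$, set $\delta_j=1$ exactly when $\sigma_j(x)>0$. Then (7e) holds because $M\ge R$.

**Part 3.** For fixed $z$, the feasible set of (3) is a finite union of polyhedra in the nonnegative orthant, one for each complementarity pattern. The objective is bounded on this set by Assumption 1(b). An optimal solution with $z=z^*$ can therefore be taken at a vertex of one of these polyhedra.

Cramer's rule and Hadamard's inequality bound the slacks at all such vertices, for all binary $z$, by a number computable in polynomial time. Hadamard's inequality also supplies $\Delta$. Choose $R$ above the slack bound and $2\Delta C$, and choose $W$ and $M$ by (6). Part 2 shows that ESLP$(J)$ contains an optimal solution of (3), and part 1 shows that it contains only feasible solutions of (3).

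**Part 4.** Consider a sequence of solutions $(z,x^\gamma,y^\gamma,\lambda^\gamma)$ of (5) with $\gamma\to1$, constant $z$, and $(x^\gamma,y^\gamma)\to(x,y)$. For $l>i$ we have $\gamma_l/\gamma_i\le\eta$, where $\eta=(1-\gamma)/\gamma\to0$. By (4), $x^\gamma$ minimizes the weighted cost over $P$.

Suppose that $\eta C\Delta<1$ and $x^\gamma\notin F$. Then some feasible direction at $x^\gamma$, and hence some generator $d$, has a lexicographically negative cost vector. If its first nonzero entry has index $i$, then $(c^\gamma)^Td\le\gamma_i(-1+\eta C\Delta)<0$, a contradiction. Thus $x^\gamma\in F$ for $\gamma$ close to one, and $x\in F$.

For such $\gamma$, every $x'\in F$ has the same costs as $x^\gamma$. By (4), $\sigma(x')$ and $\rho^\gamma(\lambda^\gamma)$ have disjoint supports. Dividing follower $i$'s entries of $\rho^\gamma(\lambda^\gamma)$ by $\gamma_i$ gives the nonnegative vector

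$$
\Big(c_i-A_i^Ty_i^\gamma-\sum_{l>i}\frac{\gamma_l}{\gamma_i}B_{li}^Ty_l^\gamma,\ \ y_i^\gamma\Big),
$$

which converges to follower $i$'s entries of $\rho(y)$. Therefore $y\in Y_F$. Set $\hat x=p=x$ and $\hat y=y$. Lemma B.4 gives (7a)–(7b), constraint (7c) is immediate, and (7d) holds because $M\ge1$. ∎

## Appendix C. Proof of Theorem 3.2

**Part 1.** The midpoint of two outcomes witnessing that $j$ is switching has $\sigma_j\rho_j>0$, so $S(z)$ is not convex. If no pair is switching, then for each $j$ one of $\sigma_j$ and $\rho_j$ vanishes throughout $S(z)$. Convex combinations of outcomes are then outcomes. Finally, fixing all integer variables of a mixed-integer convex formulation leaves a convex set, which proves the last statement.

**Part 2.** By (2), the only nonlinear term of $\sigma(x)^T\rho(y)$ is $y^TBx$. If $Bx$ or $B^Ty$ is constant on $S(z)$, the function $\sigma(x)^T\rho(y)$ is affine on the convex hull of $S(z)$ and so vanishes there. Hence $S(z)$ is convex.

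Now let $\Delta_0\ge1$ bound the absolute subdeterminants of every $A_i$. Suppose that $c_i^Td\ne0$ for all $i$ and all nonzero integral $d$ with $\|d\|_\infty\le\Delta_0$. At an optimal solution of (1), every nonzero generator then has positive cost, so that solution is unique. By induction on $i$, the dispatch $x$ is constant on $S(z)$.

**Part 3.** Take no leader variables and $x_1,x_2\in\mathbb R^k_+$. Follower 1 solves $\min\{0:x_1\le\mathbf 1\}$, and follower 2 solves $\min\{\mathbf 1^Tx_2:x_2\ge x_1\}$. The outcomes are given by

$$
x_1=x_2\in[0,1]^k,\qquad y_1=0,\qquad y_2\in[0,1]^k,\qquad x_{2r}(1-y_{2r})=0\quad\forall r\in[k].
$$

Exactly the $k$ pairs $(x_{2r},\,1-y_{2r})$ are switching.

We apply the midpoint argument of Lubin et al. (2022) to the $2^k$ outcomes with $x_1=x_2=y_2\in\{0,1\}^k$. Choose a lift of each in a given formulation. With fewer than $k$ integer variables, two lifts have integer coordinates of equal parity, so their midpoint is feasible. That midpoint has $x_{2r}=y_{2r}=1/2$ for some $r$ and is not an outcome. ∎

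## Appendix D. Proof of Theorem 4.1

Constraints (8) express the vertex $\delta^r$ of the unit cube as a convex combination of the distinct vertices $0,e_1,\dots,e_{2N}$. Hence each $f^r$ is zero or a unit vector, and $f$ is integral. The last two lines of (8) give $f\le\mathbf 1$.

If $f_j=1$, then $\rho_j(y)=0$. If $f_{N+j}=1$, then $\sigma_j(x)=0$. If both vanish, the inequalities (7d) hold for $j$, and (11) gives $\sigma_j(x)\rho_j(y)=0$. Thus $(x,y)\in S(z)$.

Conversely, let $(x,y)\in S_R(z)$ and use the reference from the proof of Theorem 3.1, part 2. Assign a different index $r$ to each $j\in\mathrm{Sw}(z)$. Let $f^r$ be the $j$th unit vector if $\sigma_j(x)>0$, and the $(N+j)$th otherwise. Set the unused vectors $f^r$ to zero. The switching pairs satisfy (8) because $R\le M$. The other pairs satisfy it by (7d) and $R\le M$. ∎

## Appendix E. Proof of Theorem 4.2

By (4), constraints (9) imply $0\le\sigma(x)^T\rho(y)\le\sigma(x)^T\rho^\omega(\lambda)\le0$. This proves the first statement.

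For the second, we construct $\lambda_n,\dots,\lambda_1$ in this order with $\|\lambda_i\|_\infty\le3\Delta_0C_0\omega_i$. Given $\lambda_l$ for $l>i$, put

$$
a_i=\sum_{l>i}B_{li}^T\lambda_l,\qquad q_i=(\omega_i-1)c_i-a_i.
$$

Since $\omega_i\ge W\ge4$,

$$
\Delta_0\|a_i\|_1\le\frac{3\Delta_0^2\beta_0C_0\,\omega_i}{W}\le\frac34\omega_i\le\omega_i-1.
$$

Let $d$ be a generator of the feasible directions of (1) at $x_i$. If $c_i^Td=0$, then $x_i+\varepsilon d$ is optimal for small $\varepsilon>0$. Uniqueness of nominations gives $B_{li}d=0$ for all $l>i$, so $q_i^Td=0$. Otherwise $c_i^Td\ge1$, and $q_i^Td\ge\omega_i-1-\Delta_0\|a_i\|_1\ge0$.

Thus $x_i$ remains optimal in (1) when $c_i$ is replaced by $q_i$. Let $\mu_i$ be an optimal dual vertex for this cost, and set $\lambda_i=y_i+\mu_i$. By Fact 2(a),

$$
\|\lambda_i\|_\infty\le W+\Delta_0\|q_i\|_1\le\omega_i+\Delta_0C_0\omega_i+\omega_i\le3\Delta_0C_0\omega_i\le W^{n+1}.
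$$

Follower $i$'s entries of $\rho^\omega(\lambda)-\rho(y)$ are $(q_i-A_i^T\mu_i,\ \mu_i)$. They are nonnegative and complementary to the corresponding entries of $\sigma(x)$. Hence $\rho(y)\le\rho^\omega(\lambda)$ and $\sigma(x)^T\rho^\omega(\lambda)=0$, and (4) gives (9). ∎

## Appendix F. Proof of Theorem 4.3

*Every solution is an outcome.* Put $\bar x^i=x^i/t_i$, which lies in $P$ by (10a). We prove by induction that

$$
\bar x^i\in F_i\qquad\text{and}\qquad\sigma(x')^T\pi^i=0\quad\forall x'\in F_i.\tag{13}
$$

First, $\bar x^i\in F_{i-1}$. This is clear for $i=1$. For $i>1$, every slack that vanishes at $\bar x^{i-1}$ also vanishes at $\bar x^i$ by (10a), and $F_{i-1}$ is a face containing $\bar x^{i-1}$.

For any $x'\in F_{i-1}$ we have $\sigma(x')^T\pi^{i-1}=0$, so (10b) gives

$$
0\le\sigma(x')^T\pi^i=t_ic_i^Tx_i'-h^T\lambda^i\le t_i\big(c_i^Tx_i'-c_i^T\bar x^i_i\big).
$$

This proves both claims in (13).

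By (10c) and (13), $\rho(\hat y/s)\ge0$ and $\sigma(\bar x^n)^T\rho(\hat y/s)=0$. The calculation (11), applied to $(\bar x^n,\,p/t_n,\,\hat y/s)$, gives $\hat\sigma^T\hat\rho=0$. Constraints (10e)–(10f) then yield $(x,y)\in S(z)$.

*Every outcome extends to a solution.* By Lemma B.1, every $F_i$ is nonempty. We construct inductively a solution of the first $i$ stages of (10a)–(10b) with $\sigma^i+\pi^i>0$.

Let $E$ be the support of $\pi^{i-1}$. We claim that

$$
F_{i-1}=\{x'\in P:\ \sigma_j(x')=0\ \ \forall j\in E\}.
$$

For $i=1$ this holds because $E=\emptyset$. For $i>1$, one inclusion is (13). For the other, (13) and the induction hypothesis show that $E$ is exactly the zero set of $\sigma^{i-1}$. The right-hand side is therefore the smallest face containing $\bar x^{i-1}\in F_{i-1}$.

Apply Fact 1 to the minimization of $(c^{(i)})^Tx'$ over this description of $F_{i-1}$. It gives $x^i\in F_i$ and $\lambda^i$ such that $r=(c^{(i)}-(A+B)^T\lambda^i,\ \lambda^i)$ satisfies

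$$
\sigma(x^i)^Tr=0,\qquad r_j\ge0\ \text{ and }\ r_j+\sigma_j(x^i)>0\quad\forall j\notin E.
$$

The first equation says that $(c^{(i)})^Tx^i=h^T\lambda^i$. Set $t_i=1$, and multiply all variables of the earlier stages by a common factor $\theta\ge1$, which preserves their constraints. For large $\theta$, the vector $\pi^i$ is positive on $E$ and equals $r$ outside $E$. For $i>1$, large $\theta$ also gives $\sigma^i\le\sigma^{i-1}$. This completes the induction.

Now let $(x,y)\in S(z)$. By Lemma B.3, $\bar x^n$ extends to a strict reference $(\bar x^n,p^\circ,y^\circ)$. Since $\rho(y^\circ)$ is complementary to $\sigma^n$ and $\sigma^n+\pi^n>0$, its support lies in that of $\pi^n$.

By Lemma B.2, we can choose $s\ge1$ with $\rho_j(y)\le s\rho_j(y^\circ)$ for all $j\notin J$. Put $\hat y=sy^\circ$. Multiply the variables of all $n$ stages by a further common factor, and set $p=t_np^\circ$, so that (10d) holds. If the factor is large enough, (10c) holds by the support inclusion, and (10e) holds by Lemma B.2. Condition (10f) holds for every outcome. ∎
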